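\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mC}{\mathcal{C}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Deff}{D_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Multicalibrated Importance Weights for Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
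\maketitle

\begin{abstract}
The importance weights of a distribution $R$ relative to $P$ determine how well the two can be told apart from any number of samples. Multicalibrated partitions supply weights that play the same role for computationally bounded observers. We prove that such weights also exist for quantum states, where there is no domain to partition and the best measurements act jointly on all the samples.

For any two states, any circuit size $s$ and any accuracy $\alpha$, we construct two classical distributions on $O(\alpha^{-2})$ points. For every prior and every number $k$ of copies, these distributions determine the error of efficient joint measurements within a factor of two, up to an additive $O(k\alpha^{2/3})$ and a factor $\poly(k/\alpha)$ in circuit size. Circuits may use quantum advice. We assume nothing about the states, and no bound depends on their dimension.

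As consequences, we obtain single-letter formulas for the Stein and Chernoff exponents of polynomial-size measurements, and for the rate of privacy amplification against polynomial-size quantum adversaries, when the number of copies grows slowly compared to the circuit size. The resulting computational relative entropy is additive and is given by least-squares problems on a single copy.

The proof rests on a notion of multicalibrated partition whose parts are non-Hermitian operators. These parts cannot be measured. We show that their tensor products, whose norms can be exponentially large, can nonetheless be rounded to efficient measurements.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

Suppose that a device should produce samples from $P$, and we suspect that it produces samples from $R$. For probability distributions, the right procedure is well known. We compute the importance weight $w^*(x)=R(x)/P(x)$ of each sample, multiply these weights, and compare the product to a threshold. The law of a single weight thus determines the error for every sample size. This is what gives the KL and R\'enyi divergences their operational meaning.

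An efficient observer usually cannot compute $w^*$. Gopalan, Reingold, Sharan and Wieder \cite{GRSW} proposed a substitute. They split the domain into a few efficiently recognizable sets $S$, on each of which $P|_S$ and $R|_S$ look alike to a given class of tests, and they give $S$ the weight $R(S)/P(S)$. Such a partition is called \emph{multi-calibrated}. Marcussen, Putterman and Vadhan \cite{MPV} later showed that multi-calibration characterizes how well small circuits can distinguish many samples. Classical hypothesis testing with bounded computation therefore reduces to ordinary statistics on a small set.

This paper gives such a reduction when $P$ and $R$ are arbitrary quantum states.

\subsection{Computational Limitations}

Without computational limits, quantum testing is well understood. Nussbaum and Szko{\l}a \cite{NS} built two classical distributions from the eigenvectors of $P$ and $R$, and used them to bound the error from below. Cheng and Liu \cite{CL} recently proved an upper bound that matches within a factor of two. These distributions say little about efficient measurements, since even orthogonal states can be computationally indistinguishable.

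For efficient measurements, Stein-type results were obtained in \cite{MRRLJE,YHK}. They are stated in terms of \emph{regularized} quantities, which still require optimizing over joint measurements on a growing number of copies. We want a \emph{single-letter} description, one that refers to a single copy. The classical route to it meets three obstacles.

{\bf Measuring loses information: } The obvious analogue of a partition is a measurement of one copy. But for non-commuting states of full rank, the relative entropy between the outcomes is strictly smaller than that between the states \cite{BFT}. So this gives the wrong error exponent even for a qubit.

{\bf The prior cannot be reweighted: } The classical analysis replaces $R$ by an indistinguishable reweighting of $P$. Chen, Chung, Lai, Vadhan and Wu \cite{CCLVW} showed that the underlying dense model theorem fails for quantum states, against circuits with classical advice.

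{\bf Computed values cannot be reused: } A classical partition is built by repeated splitting and merging, and evaluated by storing the current part. An observable that does not commute with later ones cannot be stored in this way. If each round calls the previous round twice, the cost becomes exponential.

\subsection{Sandwiching Bounds}

A \emph{test} is an operator $0\le T\le I$. On a state $\rho$ it answers ``$R$'' with probability $\tr(\rho T)$. If $R$ has prior probability $\mu\in(0,1)$, the error of a test on $k$ copies is
\[
\err_\mu(T)=(1-\mu)\tr(P^{\otimes k}T)+\mu\tr(R^{\otimes k}(I-T)).
\]
The size of a test is, up to a constant factor, the number of gates needed to perform it with quantum advice (see Section~\ref{sec:circuits}). For probability vectors $p,r$, let
\begin{equation}\label{eq:H}
H_\mu(p,r)=\sum_x\frac{a(x)b(x)}{a(x)+b(x)},\qquad\text{where } a=(1-\mu)p,\quad b=\mu r,
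\end{equation}
with $0/0=0$. The classical Bayes error $\sum_x\min(a(x),b(x))$ lies between $H_\mu$ and $2H_\mu$. Our main theorem places the error of efficient quantum tests in the same range. Following \cite{GRSW}, we view its two halves as completeness and soundness of the weights $r_i/p_i$. They miss nothing that a small circuit can detect, and whatever they report can be detected efficiently.

\begin{theorem}\label{thm:main}
Let $P,R$ be states on any number of qubits, let $s\ge1$ and let $\alpha\in(0,1)$. There are probability vectors $p,r$ on $\lceil36/\alpha^2\rceil$ points such that the following hold for all $k\ge1$ and all $\mu,\delta\in(0,1)$.
\begin{enumerate}
\item {\bf Completeness.} Every test $T$ of size $s$ on $k$ copies satisfies
\[ \err_\mu(T)\ \ge\ H_\mu(p^{\otimes k},r^{\otimes k})-3k\alpha^{2/3}. \]
\item {\bf Soundness.} Some test $T$ of size $s\cdot\poly(k/(\alpha\delta))$ on $k$ copies satisfies
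\[ \err_\mu(T)\ \le\ 2H_\mu(p^{\otimes k},r^{\otimes k})+\delta. \]
\end{enumerate}
The polynomial is universal. The same bounds hold for a product of $k$ different pairs of states, each with its own vectors.
\end{theorem}

One pair $(p,r)$ serves every prior and every $k$, and the factor of two does not affect error exponents. For example, we will see that the Stein exponent of polynomial-size tests is
\begin{equation}\label{eq:Deff}
\Deff(R\|P)=\int_0^1\frac{\mu(1-\mu)-h(\mu)}{\mu^2(1-\mu)}\,d\mu,
\end{equation}
where $h(\mu)$ is the infimum, over efficient operators $Y$ on \emph{one} copy, of the square loss
\begin{equation}\label{eq:L}
L_\mu(Y)=(1-\mu)\tr(PY^*Y)+\mu\tr\big(R(I-Y)(I-Y)^*\big).
\end{equation}
Section~\ref{sec:exponents} states this precisely.

\subsection{Partitions and Multicalibration}

{\bf Partitions: } We keep the equation $\sum_iS_i=I$, but we do not ask the parts $S_i$ to be positive or even Hermitian. In place of disjointness, we require the two inequalities that disjointness would give for the quadratic forms in Equation~\eqref{eq:L}. These inequalities are preserved by tensor products.

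{\bf Multi-calibration: } We condition $P$ on a part by multiplying on the left, and $R$ by multiplying on the right. Multi-calibration asks that efficient tests see
\[
\frac{S_iP}{\tr(S_iP)}\ \approx\ \frac{RS_i}{\tr(RS_i)}.
\]
This is the condition of \cite{GRSW} with a particular ordering of the operators. Neither side need be a state, so no reweighted state is required. Giving up positivity also lets us take each part to be a \emph{linear combination} of tests, which avoids repeated composition.

The price is that both halves of Theorem~\ref{thm:main} need new arguments. For completeness, the conditioned operators can have large trace norm, so a direct hybrid argument loses a factor exponential in $k$. We run the hybrid argument after a Fourier transform in the logarithm of the weight, where every factor has trace norm at most one. For soundness, thresholding the product of the weights gives an operator that may be non-Hermitian and exponentially large. We truncate it and then round it to a test.

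\subsection{Summary of Our Contributions}

\begin{enumerate}
\item We define multi-calibrated operator partitions, and construct them with $O(\alpha^{-2})$ parts for any two states and any class of tests.
\item We show that their weights determine the error of efficient joint measurements on product states within a factor of two, with polynomial overhead.
\item We show that each sequence of pairs of states has a unique limiting law of computational importance weights, and that these weights multiply under tensor products.
\item We deduce single-letter computational versions of the quantum Stein lemma, the quantum Chernoff bound and the rate of privacy amplification.
\end{enumerate}

The results have two limitations. They are non-uniform: we prove that the partitions and circuits exist, and the completeness proof uses quantum advice. Also, completeness says nothing about errors smaller than its additive term. Our exponents therefore let the circuit size grow before $k$ does. We do not claim a formula for the regime of \cite{MRRLJE}, where the error may be far smaller than any inverse polynomial in the circuit size.

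\subsection*{Outline of this Paper}

Section~\ref{sec:def} defines tests and operator partitions. Sections~\ref{sec:lower} and~\ref{sec:upper} prove completeness and soundness for a given partition. Section~\ref{sec:exist} constructs the partitions and finishes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:exponents} derives the single-letter formulas, and Section~\ref{sec:related} covers further related work. Two proofs are postponed to Appendix~\ref{sec:proofs}.

\section{Operator Partitions and Multi-calibration}\label{sec:def}

We write $[m]=\{1,\dots,m\}$ and $\ii=\sqrt{-1}$. Logarithms are natural. The operator, trace and Frobenius norms are $\norm{\cdot}$, $\norm{\cdot}_1$ and $\norm{\cdot}_2$. A contraction is an operator of norm at most one. An ordered pair of states $(P,R)$ defines two seminorms, with the states on opposite sides:
\[
|A|_P=\norm{AP^{1/2}}_2,\qquad |A|_R=\norm{R^{1/2}A}_2.
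\]
Thus $L_\mu(Y)=(1-\mu)|Y|_P^2+\mu|I-Y|_R^2$. Both seminorms are multiplicative over tensor products and are at most $\norm{A}$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\norm{AP}_1\le|A|_P,\quad \norm{RA}_1\le|A|_R,\quad |MA|_P\le\norm{M}\,|A|_P,\quad |AM|_R\le|A|_R\norm{M}.
\end{equation}

\subsection{Tests and Circuits}\label{sec:circuits}

A \emph{class} $\mC$ is a compact convex set of contractions that contains $I$ and is closed under multiplication by phases. It defines the seminorm
\[ \norm{D}_\mC=\max_{C\in\mC}|\tr(C^*D)|\ \le\ \norm{D}_1. \]

The class $\mC_s$ is the convex hull of the operators $(I\otimes\bra\psi)U(I\otimes\ket\psi)$. Here $U$ is a circuit of at most $s$ arbitrary two-qubit gates on the input and some ancillas, and the \emph{advice} $\psi$ is any unit vector on the ancillas. This class is closed under adjoints. Using separate ancillas shows that $\mC_s\mC_{s'}\subseteq\mC_{s+s'}$.

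A test $T$ \emph{has size $s$} if $2T-I\in\mC_s$. In that case $T\in\mC_s$ too. Up to a constant factor in $s$, this is the usual notion of a randomized quantum circuit with quantum advice. Indeed, running $U$ and measuring one qubit gives $2T-I=-\bra\psi U^*ZU\ket\psi$, where $Z$ is the Pauli matrix on that qubit. Conversely, the Hadamard test performs $(I+A)/2$ for any Hermitian $A\in\mC_s$ with $O(s)$ gates.

\begin{lemma}\label{lem:slice}
For all operators $D$ and $W$, we have $\norm{D\otimes W}_{\mC_s}\le2\norm{D}_{\mC_s}\norm{W}_1$.
\end{lemma}
\begin{proof}
Diagonalizing the Hermitian and anti-Hermitian parts gives $W=\sum_\phi c_\phi\ket\phi\bra\phi$, with unit vectors $\phi$ and $\sum_\phi|c_\phi|\le2\norm{W}_1$. If $C\in\mC_s$, then $(I\otimes\bra\phi)C(I\otimes\ket\phi)\in\mC_s$, because $\phi$ can be added to the advice.
\end{proof}

\subsection{Partitions and $\alpha$-multi-calibration}

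\begin{definition}\label{def:partition}
An \emph{operator partition} $\mS$ for $(P,R)$ consists of operators $S_1,\dots,S_m$ with $\sum_iS_i=I$, and probability vectors $p,r$ on $[m]$, with the following property. For every $f\in\mathbb{C}^m$, the operator $S(f)=\sum_if_iS_i$ satisfies
\begin{equation}\label{eq:bessel}
|S(f)|_P^2\le\sum_ip_i|f_i|^2,\qquad |S(f)|_R^2\le\sum_ir_i|f_i|^2.
\end{equation}
The \emph{importance weight} of part $i$ is $w_i=r_i/p_i$.
\end{definition}

Equation~\eqref{eq:bessel} says that the two Gram matrices of the parts are at most $\mathrm{diag}(p)$ and $\mathrm{diag}(r)$. Equality holds at the all-ones vector, so that vector lies in the kernel of both differences. Hence
\[ \tr(S_iP)=p_i,\qquad \tr(RS_i)=r_i. \]
If $p_i=0$ then $S_iP=0$, and if $r_i=0$ then $RS_i=0$. When the denominators are nonzero we set
\[ P|_{S_i}=S_iP/p_i,\qquad R|_{S_i}=RS_i/r_i. \]
We also write $\theta_i=r_i/(p_i+r_i)$.

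\begin{definition}\label{def:mc}
The partition $\mS$ is \emph{$\alpha$-multi-calibrated} for $(P,R,\mC)$ if
\begin{equation}\label{eq:mc}
\sum_{i:\,p_ir_i>0}\frac{p_ir_i}{p_i+r_i}\,\big\lVert P|_{S_i}-R|_{S_i}\big\rVert_\mC\ \le\ \alpha.
\end{equation}
Equivalently, $\sum_i\norm{\theta_iS_iP-(1-\theta_i)RS_i}_\mC\le\alpha$.
\end{definition}

We record three facts about these definitions.

\begin{itemize}
\item {\bf Set partitions are operator partitions.} If $P,R$ are diagonal and the $S_i$ are indicators of sets, then \eqref{eq:bessel} holds with equality. Equation~\eqref{eq:mc} is then an averaged form of the condition $|P(C|S)-R(C|S)|\le\alpha$ of \cite{GRSW}.

\item {\bf The Nussbaum--Szko{\l}a pair comes from a partition.} Let $\{E_x\}$ and $\{F_y\}$ be the spectral projections of $P$ and $R$. The parts $F_yE_x$ satisfy \eqref{eq:bessel} with equality, and are $0$-multi-calibrated for every class. They are the analogue of the partition into single points.

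\item {\bf Partitions tensorize.} Given partitions for $(P_j,R_j)$, $j\in[k]$, the operators $\bigotimes_jS_{j,x_j}$ form a partition for $(\bigotimes_jP_j,\bigotimes_jR_j)$, with $p(x)=\prod_jp_{j,x_j}$ and $r(x)=\prod_jr_{j,x_j}$. This holds because the Gram matrices tensorize, and tensor products preserve the order of positive matrices.
\end{itemize}

In the next two sections, $P,R,S(\cdot),p,r$ without a subscript $j$ refer to such a product. We write $w=r/p$ and $H=H_\mu(p,r)$, and we take $a,b$ as in Equation~\eqref{eq:H}.

\section{Multi-calibration implies Completeness}\label{sec:lower}

We bound the square loss of every efficient operator, whether or not it is a test.

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1)$ and $B\ge1$. Suppose that the $j$th partition is $\alpha$-multi-calibrated for $(P_j,R_j,\mC_s)$ for each $j\in[k]$. Then every $Y\in B\mC_s$ on the product space satisfies
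\[ L_\mu(Y)\ \ge\ H-3Bk\alpha^{2/3}. \]
In particular, every test of size $s$ has error at least $H-3k\alpha^{2/3}$.
\end{theorem}

We first set aside the parts with extreme weights. Let $\gamma=\alpha^{2/3}/2$, and call a part \emph{regular} if $\gamma\le\theta_i\le1-\gamma$. Define
\[
g(x)=\begin{cases}\dfrac{a(x)b(x)}{a(x)+b(x)}&\text{if every coordinate of $x$ is regular,}\\[2mm]0&\text{otherwise.}\end{cases}
\]
In one partition, the parts with $\theta_i<\gamma$ have total $r$-mass at most $2\gamma$, and those with $\theta_i>1-\gamma$ have total $p$-mass at most $2\gamma$. Since $ab/(a+b)\le\min(a,b)$, a union bound gives
\begin{equation}\label{eq:Hprime}
H':=\sum_xg(x)\ \ge\ H-2k\gamma\ =\ H-k\alpha^{2/3}.
\end{equation}
Now define two operators, each of trace $H'$:
\[ \omega_P=S(g/p)\,P,\qquad \omega_R=R\,S(g/r). \]
They play the role of the mass that $P$ and $R$ have in common.

\begin{lemma}\label{lem:hybrid}
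We have $\norm{\omega_P-\omega_R}_{\mC_s}\le k\alpha^{2/3}$.
\end{lemma}
\begin{proof}
Let $\xi$ be a real random variable with density $1/\cosh(\pi\xi)$. Its characteristic function is $\E e^{\ii\xi y}=1/\cosh(y/2)$. So for $a,b>0$,
\[
\frac{ab}{a+b}=\frac{\sqrt{ab}}{2\cosh(\frac12\log(b/a))}=\frac{\sqrt{ab}}2\,\E_\xi\,(b/a)^{\ii\xi}.
\]
For fixed $\xi$, the expression on the right factors over the coordinates. Therefore
\begin{equation}\label{eq:fourier}
\omega_P-\omega_R=\frac{\sqrt{\mu(1-\mu)}}2\,\E_\xi\Big[\Big(\frac\mu{1-\mu}\Big)^{\ii\xi}\Big(\bigotimes_jM_j(\xi)-\bigotimes_jN_j(\xi)\Big)\Big],
\end{equation}
where
\[
M_j(\xi)=\sum_{i\text{ regular}}w_{j,i}^{1/2+\ii\xi}\,S_{j,i}P_j,\qquad
N_j(\xi)=\sum_{i\text{ regular}}w_{j,i}^{-1/2+\ii\xi}\,R_jS_{j,i}.
\]
By \eqref{eq:holder} and \eqref{eq:bessel}, we have $\norm{M_j}_1^2\le\sum_ir_{j,i}=1$ and $\norm{N_j}_1^2\le\sum_ip_{j,i}=1$. Moreover,
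\[
M_j-N_j=\sum_{i\text{ regular}}w_{j,i}^{\ii\xi}\sqrt{p_{j,i}r_{j,i}}\,\big(P_j|_{S_{j,i}}-R_j|_{S_{j,i}}\big).
\]
For a regular part, the ratio of $\sqrt{p_ir_i}$ to $p_ir_i/(p_i+r_i)$ is $(\theta_i(1-\theta_i))^{-1/2}\le\sqrt{2/\gamma}$. So multi-calibration gives
\[ \norm{M_j-N_j}_{\mC_s}\le\alpha\sqrt{2/\gamma}=2\alpha^{2/3}. \]
Replacing the factors one at a time and applying Lemma~\ref{lem:slice}, we get $\norm{\bigotimes_jM_j-\bigotimes_jN_j}_{\mC_s}\le4k\alpha^{2/3}$. The prefactor in \eqref{eq:fourier} is at most $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write
\[ H'=\tr(Y^*\omega_P)+\tr((I-Y)^*\omega_R)+\tr(Y^*(\omega_R-\omega_P)). \]
By Lemma~\ref{lem:hybrid}, the last term has absolute value at most $Bk\alpha^{2/3}$. By Cauchy--Schwarz and \eqref{eq:bessel}, the absolute values of the first two terms add up to at most
\[
|Y|_P\Big(\sum_x\frac{g^2}p\Big)^{1/2}+|I-Y|_R\Big(\sum_x\frac{g^2}r\Big)^{1/2}
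\le L_\mu(Y)^{1/2}\Big(\sum_xg^2\Big(\frac1a+\frac1b\Big)\Big)^{1/2}=\sqrt{L_\mu(Y)H'},
\]
where the sums run over the support of $g$. This is at most $(L_\mu(Y)+H')/2$. Hence $L_\mu(Y)\ge H'-2Bk\alpha^{2/3}$, and \eqref{eq:Hprime} gives the first claim. For a test we have $T^2\le T$ and $(I-T)^2\le I-T$, so $\err_\mu(T)\ge L_\mu(T)$.
\end{proof}

\section{Efficient Partitions imply Soundness}\label{sec:upper}

This direction needs only Definition~\ref{def:partition} and efficient parts.

\begin{theorem}\label{thm:upper}
Suppose that each of the $k$ partitions has at most $m$ parts, all in $B\mC_s$, where $B\ge1$. For all $\mu,\delta\in(0,1)$, some test of size $s\cdot\poly(kmB/\delta)$ has error at most $2H+\delta$.
\end{theorem}

The natural candidate is $S(y)$ with $y=b/(a+b)$. By \eqref{eq:bessel},
\begin{equation}\label{eq:ideal}
L_\mu(S(y))\ \le\ \sum_x\big(ay^2+b(1-y)^2\big)\ =\ H.
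\end{equation}
But $S(y)$ need not be a test, and its norm may be exponential in $k$. We first collect the operations that preserve efficiency, then prove a rounding lemma, and then apply it to a truncation of $S(y)$.

\subsection{Cheap Operators}

Fix $s$ and a parameter $N\ge2$. In this section, \emph{polynomial} means at most $N^c$ for an absolute constant $c$.

\begin{definition}
An operator $A$ is \emph{$c$-cheap} if $\norm{A}\le N^c$ and, for every $\eps\in(0,1)$, it is within $\eps$ in operator norm of an element of $(N/\eps)^c\,\mC_{s(N/\eps)^c}$. It is \emph{cheap} if this holds with an absolute constant $c$.
\end{definition}

The next lemma consists of standard techniques \cite{CW,LMR,GSLW}, adapted to circuits with advice. It is proved in Appendix~\ref{sec:proofs}. In each item, the constant for the output depends only on the constants for the inputs. We will nest these operations only a bounded number of times.

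\begin{lemma}\label{lem:cheap}
\leavevmode
\begin{enumerate}
\item[(a)] Cheapness is preserved by adjoints, by products of two operators, and by linear combinations with polynomially many terms and polynomial coefficients. A matrix with polynomially many blocks is cheap if and only if its blocks are.
\item[(b)] Let $A$ be cheap and Hermitian. If $f$ has polynomial sup norm and polynomial Lipschitz constant on an interval containing the spectrum of $A$, then $f(A)$ is cheap.
\item[(c)] For every $\eps\in(0,1)$, a cheap contraction is within $\eps$ of $\mC_{s\cdot\poly(N/\eps)}$. Hence a tensor product of polynomially many cheap contractions is cheap.
\end{enumerate}
\end{lemma}

We also use \emph{Fej\'er approximation}. Let $K\ge1$, and let $f$ be $K$-Lipschitz and bounded by $K$ on $[-K,K]$. Then $f$ is uniformly within $\eps$ of a sum $\sum_{l=1}^nc_le^{\ii\xi_lx}$, where $n,|\xi_l|\le\poly(K/\eps)$ and $|c_l|\le\sup|f|$. To see this, extend $f$ by reflection to a periodic function and take a Fej\'er mean.

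\subsection{Rounding to a Test}

The next lemma turns an inequality about pairs of vectors into an efficient test.

\begin{lemma}\label{lem:round}
Let $E_0,E_1\ge0$ be cheap, and let $1/\eps$ be polynomial. Suppose that for all vectors $u,v$, not both zero,
\begin{equation}\label{eq:pure}
\ip u{E_0u}+\ip v{E_1v}\ \ge\ \frac{2|\ip uv|^2}{\norm u^2+\norm v^2}.
\end{equation}
Then there is a cheap $T$ with $0\le T\le I$, $\ T\le E_0+2\eps I$ and $I-T\le E_1+2\eps I$.
\end{lemma}
\begin{proof}
Let $D=(E_0+E_1)/2+\eps I$ and $\ell=\lceil\norm D/\eps\rceil$. Consider a cycle with vertices $1,\dots,2\ell+2$. Let $\Pi_0$ project $\mathbb{C}^{2\ell+2}$ onto the vectors that are constant on each edge $(i,i+1)$ with $i$ odd. Define $\Pi_1$ in the same way with $i$ even. Put
\[ J=\Pi_0\otimes E_0+\Pi_1\otimes E_1+(I-\Pi_0-\Pi_1)\otimes I. \]

{\bf The operator $J$ is positive: } By Jordan's lemma, $\mathbb{C}^{2\ell+2}$ is an orthogonal sum of subspaces invariant under both projections, on each of which $\Pi_0=\ket{\phi_0}\bra{\phi_0}$ and $\Pi_1=\ket{\phi_1}\bra{\phi_1}$ with $\norm{\phi_0},\norm{\phi_1}\in\{0,1\}$. Take a vector $\zeta$ whose first register lies in one such subspace. Let $u=(\bra{\phi_0}\otimes I)\zeta$, $v=(\bra{\phi_1}\otimes I)\zeta$ and $\sigma=\norm u^2+\norm v^2$. If $\sigma=0$, then $\ip\zeta{J\zeta}=\norm\zeta^2$. Otherwise, let $M$ project onto the positive eigenspace of $vv^*-uu^*$. That operator has trace norm $(\sigma^2-4|\ip uv|^2)^{1/2}$, so
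\[
\ip u{Mu}+\ip v{(I-M)v}=\frac{\sigma-\sqrt{\sigma^2-4|\ip uv|^2}}2\le\frac{2|\ip uv|^2}\sigma.
\]
Combining this with \eqref{eq:pure} gives
\begin{align*}
\ip\zeta{J\zeta}&=\ip u{E_0u}+\ip v{E_1v}+\norm\zeta^2-\sigma\\
&\ge\norm\zeta^2-\ip u{(I-M)u}-\ip v{Mv}\\
&\ge\norm\zeta^2-\ip\zeta{(I\otimes(I-M))\zeta}-\ip\zeta{(I\otimes M)\zeta}=0.
\end{align*}

{\bf Its Schur complements are cheap: } For $i\le2\ell+1$, let $J_i$ be the leading $i\times i$ block submatrix of $J+\eps I$. It is block tridiagonal, with diagonal blocks $D$. Its block in position $(j,j+1)$ is $K_j=(E_0-I)/2$ for odd $j$, and $K_j=(E_1-I)/2$ for even $j$. Since $J_i\ge\eps I$, the successive Schur complements
\[ G_1=D,\qquad G_{i+1}=D-K_iG_i^{-1}K_i \]
are positive definite, and $G_i^{-1}$ is the last diagonal block of $J_i^{-1}$. So we obtain $G_{i+1}$ from a single inversion, without running the recursion. By Lemma~\ref{lem:cheap}, all the $G_i$ are cheap with a common constant.

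{\bf Averaging them gives the test: } Expanding $(G_i\mp K_i)G_i^{-1}(G_i\mp K_i)\ge0$ gives
\[ \tfrac12(G_i+D-G_{i+1})\ \ge\ \pm K_i. \]
Let $A_0$ and $A_1$ be the averages of the left side over the odd and the even $i\in[2\ell]$. Then
\[
A_0\ge\pm\frac{E_0-I}2,\qquad A_1\ge\pm\frac{E_1-I}2,\qquad
A_0+A_1=D+\frac{G_1-G_{2\ell+1}}{2\ell}\le\frac{E_0+E_1}2+2\eps I.
\]
Set $T_0=(E_0+I)/2-A_0$. The first inequality gives $T_0\le I$ and $T_0\le E_0$. The third gives $T_0+2\eps I\ge(I-E_1)/2+A_1$. By the second, $T_0+2\eps I\ge0$ and $T_0+2\eps I\ge I-E_1$. Thus $T=(T_0+2\eps I)/(1+2\eps)$ has all the required properties.
\end{proof}

\subsection{Constructing the Test}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $N=2kmB/\delta$, and let $\eps\le1/2$ be a sufficiently small constant multiple of $\delta$. Constants hidden in $O(\cdot)$ are absolute.

{\bf Step 1: a short sum of tensor products.} Add $\eps/(km)$ to each entry of each $p_j$ and $r_j$, obtaining $\tilde p_j$ and $\tilde r_j$. Define $\tilde a\ge a$ and $\tilde b\ge b$ from their products. The total mass of $a+b$ grows by at most $(1+\eps/k)^k-1\le2\eps$, and $ab/(a+b)$ is $1$-Lipschitz in each variable. So $\tilde y=\tilde b/(\tilde a+\tilde b)$ satisfies
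\[
\sum_x\big(a\tilde y^2+b(1-\tilde y)^2\big)\ \le\ \sum_x\frac{\tilde a\tilde b}{\tilde a+\tilde b}\ \le\ H+2\eps.
\]
Let $z_j=\log(\tilde r_j/\tilde p_j)$ and $z(x)=\sum_jz_j(x_j)$, so that $|z|\le k\log(2km/\eps)$. Then $\tilde y=(1+\frac{1-\mu}\mu e^{-z})^{-1}$ is a $1$-Lipschitz function of $z$ with values in $[0,1]$. By Fej\'er approximation, it is uniformly within $\eps$ of a function $\hat y=\sum_{l=1}^nc_le^{\ii\xi_lz}$, with $n$ polynomial and $|c_l|\le1$. Hence
\[
S(\hat y)=\sum_{l=1}^nc_l\bigotimes_jA_{lj},\qquad\text{where } A_{lj}=S_j(e^{\ii\xi_lz_j})\in mB\mC_s.
\]
By \eqref{eq:bessel}, both seminorms of each $A_{lj}$ are at most $1$, and $L_\mu(S(\hat y))\le H+O(\eps)$.

{\bf Step 2: polar decompositions.} Append to each factor a qubit that is in state $\ket0$ under both hypotheses. This is harmless, since a test can hold these qubits as advice. Let $\beta=\eps/(nk)$. In block form with respect to the new qubit, set
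\[
U_{lj}=\begin{pmatrix}A_{lj}&\beta I\\-\beta I&A_{lj}^*\end{pmatrix},\qquad
U_l=\bigotimes_jU_{lj},\qquad Y=\sum_lc_lU_l.
\]
Both seminorms of $U_{lj}-A_{lj}\otimes I$ equal $\beta$. Since $(1+\beta)^k\le2$, both seminorms of $U_l$ are at most $2$. Replacing one factor at a time shows that both seminorms of $Y-S(\hat y)\otimes I$ are at most $2nk\beta=2\eps$. Thus
\begin{equation}\label{eq:LY}
L_\mu(Y)\le H+O(\eps).
\end{equation}
A direct computation gives
\[ U_{lj}^*U_{lj}=\mathrm{diag}(A_{lj}^*A_{lj},\,A_{lj}A_{lj}^*)+\beta^2I. \]
By Lemma~\ref{lem:cheap}(a,b), we can therefore write $U_{lj}=W_{lj}e^{G_{lj}}$, with $W_{lj}$ a cheap unitary and $G_{lj}$ cheap and Hermitian. It follows that $U_l=W_le^{G_l}$, where $W_l=\bigotimes_jW_{lj}$ is cheap by Lemma~\ref{lem:cheap}(c), and $G_l=\sum_jG_{lj}$ is cheap by Lemma~\ref{lem:cheap}(a).

{\bf Step 3: truncation.} Let $\Lambda=(n/\eps)^2$, and define
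\[
V_l=W_l\min(e^{G_l},\Lambda),\qquad\Delta_l=U_l-V_l,\qquad Y'=\sum_lc_lV_l,\qquad X'=I-Y'.
\]
The operators $V_l$, $Y'$ and $X'$ are cheap. Both $V_l$ and $\Delta_l$ arise from $U_l$ by decreasing singular values, so their seminorms are at most $2$. The discarded part $\Delta_l$ need not be small. However, it lives only where the singular values of $V_l$ equal $\Lambda$:
\begin{equation}\label{eq:Delta}
\Delta_l=\Lambda^{-2}V_lV_l^*\Delta_l=\Lambda^{-2}\Delta_lV_l^*V_l.
\end{equation}
We suppress it using the cheap operators
\[
F_P=I+\Lambda^{-1}\sum_lV_l^*V_l,\qquad F_R=I+\Lambda^{-1}\sum_lV_lV_l^*.
\]
Both $\tr(P(F_P-I))$ and $\tr(R(F_R-I))$ are at most $4n/\Lambda\le4\eps$. Also $\norm{V_l}\le\Lambda$, and both $\norm{F_R^{-1/2}V_l}$ and $\norm{V_lF_P^{-1/2}}$ are at most $\sqrt\Lambda$. So \eqref{eq:holder} and \eqref{eq:Delta} show that $|F_R^{-1/2}\Delta_l|_P$ and $|\Delta_lF_P^{-1/2}|_R$ are at most $2/\sqrt\Lambda$. Summing over $l$, we obtain
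\begin{equation}\label{eq:damped}
|F_R^{-1/2}Y'|_P\le|Y|_P+2\eps,\qquad|X'F_P^{-1/2}|_R\le|I-Y|_R+2\eps.
\end{equation}

{\bf Step 4: rounding.} Define the cheap positive operators
\[
E_0=2\big(Y'^*F_R^{-1}Y'+F_P-I\big),\qquad E_1=2\big(X'F_P^{-1}X'^*+F_R-I\big).
\]
By \eqref{eq:LY} and \eqref{eq:damped},
\begin{equation}\label{eq:Ebound}
(1-\mu)\tr(PE_0)+\mu\tr(RE_1)\le2H+O(\eps).
\end{equation}
We now check \eqref{eq:pure}. Given $u,v$, let $\sigma=\norm u^2+\norm v^2>0$, and let
\[
q=\norm{F_R^{-1/2}Y'u}^2+\norm{F_P^{-1/2}X'^*v}^2,\qquad d=\ip u{(F_P-I)u}+\ip v{(F_R-I)v}.
\]
The left side of \eqref{eq:pure} equals $2(q+d)$. Since $Y'+X'=I$,
\[
\ip vu=\ip{F_R^{1/2}v}{F_R^{-1/2}Y'u}+\ip{F_P^{-1/2}X'^*v}{F_P^{1/2}u}.
\]
Cauchy--Schwarz gives $|\ip uv|^2\le(\sigma+d)q$. As $|\ip uv|\le\sigma$ and $d\ge0$, it follows that
\[ q+d\ \ge\ \frac{|\ip uv|^2}{\sigma+d}+d\ \ge\ \frac{|\ip uv|^2}\sigma. \]
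So Lemma~\ref{lem:round} applies, and by \eqref{eq:Ebound} the resulting $T$ has error at most $2H+O(\eps)$. By Lemma~\ref{lem:cheap}(c), $2T-I$ is within $\eps$ of some $A\in\mC_{s\cdot\poly(N)}$. Replacing $A$ by $(A+A^*)/2$, we may take it to be Hermitian. Then $(I+A)/2$ is the required test.
\end{proof}

For unrestricted tests and the parts $F_yE_x$, Theorems~\ref{thm:lower} and~\ref{thm:upper} recover the harmonic-mean bounds $H\le\min_T\err_\mu(T)\le2H$ of \cite{NS,CL}. Neither constant can be improved in these two theorems. For two pure states the optimal error is $(1-\sqrt{1-4H})/2$. This equals $2H$ at $H=1/4$, and is $(1+o(1))H$ as $H\to0$.

\section{Constructing Multi-calibrated Partitions}\label{sec:exist}

\begin{theorem}\label{thm:exist}
Let $P,R$ be states, let $\mC$ be a class and let $\alpha\in(0,1)$. There is an $\alpha$-multi-calibrated partition for $(P,R,\mC)$ with $m=\lceil36/\alpha^2\rceil$ parts, all lying in $3m^{3/2}\mC$.
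\end{theorem}

Let $t_i=i/m$. Let $\mK$ be the set of operator partitions with $m$ parts such that, for each $i$,
\[ S_i\in3m^{3/2}\mC\qquad\text{and}\qquad t_{i-1}(p_i+r_i)\le r_i\le t_i(p_i+r_i). \]
The constraints \eqref{eq:bessel} are jointly convex in the parts and the vectors $p,r$. So $\mK$ is compact and convex, and we can use the minimax theorem. For $C_1,\dots,C_m\in\mC$, define the payoff
\[
\Phi(\mS;C_1,\dots,C_m)=\mathrm{Re}\sum_i\tr\big(C_i^*(t_iS_iP-(1-t_i)RS_i)\big).
\]

\begin{lemma}\label{lem:response}
For all $C_1,\dots,C_m\in\mC$, some $\mS\in\mK$ has payoff at most $4/\sqrt m$.
\end{lemma}
\begin{proof}
We diagonalize the two seminorms on the span of $I,C_1,\dots,C_m$, with a small penalty that keeps the coefficients bounded. Let $e_0,\dots,e_m$ be the standard basis of $\mathbb{C}^{m+1}$, and let $A(x)=x_0I+\sum_{j\ge1}x_jC_j$. Define the positive definite forms
\begin{align*}
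Q_P(x,y)&=\tr(A(x)^*A(y)P)+m^{-2}\sum_{j\ge1}\bar x_jy_j,\\
Q_R(x,y)&=\tr(A(x)^*RA(y))+m^{-2}\sum_{j\ge1}\bar x_jy_j.
\end{align*}
Let $Q=Q_P+Q_R$, and define $\Theta$ by $Q_R(x,y)=Q(x,\Theta y)$. Then $\Theta$ is self-adjoint for $Q$, with spectrum in $(0,1)$. Write $e_0=\sum_ix^{(i)}$, where $x^{(i)}$ lies in the spectral subspace of $\Theta$ for the interval $(t_{i-1},t_i]$. Set
\[ S_i=A(x^{(i)}),\qquad p_i=Q_P(x^{(i)},x^{(i)}),\qquad r_i=Q_R(x^{(i)},x^{(i)}). \]

We check that this lies in $\mK$. The parts sum to $A(e_0)=I$. The vectors $x^{(i)}$ are orthogonal for both forms, and both forms give $e_0$ norm one. Hence $p$ and $r$ are probability vectors, and dropping the penalty terms gives \eqref{eq:bessel}. The bounds on $r_i$ follow from the choice of spectral subspaces. The penalty gives $\sum_{j\ge1}|x_j^{(i)}|^2\le m^2p_i$, so $\sum_{j\ge1}|x_j^{(i)}|\le m^{3/2}$. Finally, $|x_0^{(i)}|\le|S_i|_P+m^{3/2}\le2m^{3/2}$ by the triangle inequality. So $S_i\in3m^{3/2}\mC$.

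To bound the payoff, expand $t_iQ_P(e_i,x^{(i)})-(1-t_i)Q_R(e_i,x^{(i)})$ in two ways:
\[
\tr\big(C_i^*(t_iS_iP-(1-t_i)RS_i)\big)+(2t_i-1)m^{-2}x_i^{(i)}=Q\big(e_i,(t_i-\Theta)x^{(i)}\big).
\]
Since $Q(e_i,e_i)\le4$, the right side has absolute value at most $2\sqrt{p_i+r_i}/m$. The second term on the left has absolute value at most $\sqrt{p_i}/m$. Summing over $i$ and using Cauchy--Schwarz, the payoff is at most $(2\sqrt2+1)/\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
The payoff is bilinear over the reals, and $\mK$ and $\mC^m$ are compact and convex. By the minimax theorem and Lemma~\ref{lem:response}, a single $\mS\in\mK$ satisfies
\[ \sum_i\norm{t_iS_iP-(1-t_i)RS_i}_\mC\le4/\sqrt m. \]
Parts with $p_i=r_i=0$ contribute nothing, and all other parts have $|t_i-\theta_i|\le1/m$. So replacing $t_i$ by $\theta_i$ changes the sum by at most
\[
\frac1m\sum_i\norm{S_iP+RS_i}_1\le\frac1m\sum_i(\sqrt{p_i}+\sqrt{r_i})\le\frac2{\sqrt m}.
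\]
The total is at most $6/\sqrt m\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:exist} with $\mC=\mC_s$ to each pair of states. Then apply Theorem~\ref{thm:lower} with $B=1$, and Theorem~\ref{thm:upper} with $B=3m^{3/2}$.
\end{proof}

As a first application, we determine how many copies an efficient test needs. This is the quantum counterpart of the Hellinger characterization in \cite{MPV}.

\begin{corollary}
Take $p,r$ from Theorem~\ref{thm:main}. Let $d=1-\sum_i\sqrt{p_ir_i}$ and $\mu=1/2$. If $k\le\min(1/d,\alpha^{-2/3})/100$, then every test of size $s$ on $k$ copies has error at least $1/5$. If $k\ge2/d$, then some test of size $s\cdot\poly(k/\alpha)$ has error at most $1/10$.
\end{corollary}
\begin{proof}
Cauchy--Schwarz and the AM--GM inequality give
\[ (1-d)^{2k}/4\ \le\ H_{1/2}(p^{\otimes k},r^{\otimes k})\ \le\ (1-d)^k/4. \]
Substitute these bounds in Theorem~\ref{thm:main}, with $\delta=1/50$.
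\end{proof}

\section{Single-Letter Formulas}\label{sec:exponents}

We now consider a sequence of pairs $(P_n,R_n)$ and circuits of size polynomial in $n$. Limits in $n$ are taken along a fixed free ultrafilter, so that they always exist. They agree with ordinary limits whenever those exist. Define
\[
h(\mu)=\inf_{c\in\mathbb N}\ \lim_n\ \min_{Y\in n^c\mC_{n^c}}L_\mu(Y),\qquad
\err(k,\mu)=\inf_{c\in\mathbb N}\ \lim_n\ \min_{T\text{ of size }n^c}\err_\mu(T),
\]
where $Y$ acts on one copy and $T$ acts on $k$ copies.

A \emph{weight law} is a measure $\nu$ on $[0,1]$ such that $dp=(1-\theta)\,d\nu$ and $dr=\theta\,d\nu$ are probability measures. The point $\theta$ has importance weight $w=\theta/(1-\theta)$. Any pair of probability measures has a weight law, namely the image of $p+r$ under $dr/d(p+r)$. For general measures we read \eqref{eq:H} as an integral of densities. It depends only on the weight law.

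\begin{theorem}\label{thm:law}
There is a unique weight law such that $H_\mu(p,r)=h(\mu)$ for all $\mu\in(0,1)$. For all $k$ and $\mu$, it satisfies
\begin{equation}\label{eq:limit}
H_\mu(p^{\otimes k},r^{\otimes k})\ \le\ \err(k,\mu)\ \le\ 2H_\mu(p^{\otimes k},r^{\otimes k}).
\end{equation}
If a second sequence $(P_n',R_n')$ gives $(p',r')$, then $(P_n\otimes P_n',R_n\otimes R_n')$ has the weight law of $(p\otimes p',r\otimes r')$.
\end{theorem}
\begin{proof}
For each $c$ and $n\ge2$, take the partition from Theorem~\ref{thm:exist} for $\mC_{n^c}$ and $\alpha=n^{-3c}$. Weight laws form a weakly compact set. Let $\nu_c$ be the limit in $n$ of the weight laws of these partitions, and let $\nu$ be the limit of a subsequence of the $\nu_c$. Write $H^{(k)}_\mu(\nu)$ for $H_\mu(p^{\otimes k},r^{\otimes k})$. This is the integral of $ab/(a+b)$ against $\nu^{\otimes k}$, where $a=(1-\mu)\prod_j(1-\theta_j)$ and $b=\mu\prod_j\theta_j$. The integrand is continuous, so $H^{(k)}_\mu$ is continuous in $\nu$.

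In Theorem~\ref{thm:lower} with $B=s=n^c$, the additive term is $3kn^{-c}$, which tends to zero. For $k=1$, the operator in \eqref{eq:ideal} lies in $n^{c'}\mC_{n^{c'}}$ for some $c'$. Hence
\[ h(\mu)\ \le\ H^{(1)}_\mu(\nu_c)\ \le\ \lim_n\min_{Y\in n^c\mC_{n^c}}L_\mu(Y). \]
Similarly, Theorem~\ref{thm:upper} with $\delta=1/n$ and Theorem~\ref{thm:lower} give
\[ \tfrac12\err(k,\mu)\ \le\ H^{(k)}_\mu(\nu_c)\ \le\ \lim_n\min_{T\text{ of size }n^c}\err_\mu(T). \]
Letting $c\to\infty$ along the subsequence proves $H_\mu(p,r)=h(\mu)$ and \eqref{eq:limit}.

For uniqueness, note that
\[ H_\mu(p,r)=2\mu(1-\mu)\int\frac{\theta(1-\theta)\,d\nu}{1+(2\mu-1)(2\theta-1)}. \]
Expanding around $\mu=1/2$ recovers all moments of $\theta(1-\theta)\,d\nu$. These determine $\nu$ on $(0,1)$. The atoms at $0$ and $1$ are then fixed, since $p$ and $r$ have mass one.

For two sequences, choose a common subsequence of values of $c$. Repeat the argument for $h$ with $k=2$ and the two different partitions. The operator in \eqref{eq:ideal} is still a polynomial multiple of an operator of polynomial size. So the function $h$ of the product sequence is $H_\mu(p\otimes p',r\otimes r')$, and uniqueness finishes the proof.
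\end{proof}

\subsection{Error Exponents}

For $\tau\in(0,1)$, let
\[
\beta_k(\tau)=\inf_{c\in\mathbb N}\ \lim_n\ \min\big\{\tr(P_n^{\otimes k}T):\ T\text{ has size }n^c,\ \ \tr(R_n^{\otimes k}T)\ge1-\tau\big\}.
\]

\begin{theorem}\label{thm:stein}
Let $\nu,p,r$ be as in Theorem~\ref{thm:law}, and define $\Deff(R\|P)\in[0,\infty]$ by Equation~\eqref{eq:Deff}. Then $\Deff(R\|P)$ equals the KL divergence $D(r\|p)$, and it is additive under tensor products. For all $\tau,\mu\in(0,1)$,
\begin{align*}
\lim_{k\to\infty}-\frac1k\log\beta_k(\tau)&=\Deff(R\|P),\\
\lim_{k\to\infty}-\frac1k\log\err(k,\mu)&=-\log\inf_{0<t<1}\int\theta^t(1-\theta)^{1-t}\,d\nu.
\end{align*}
\end{theorem}
\begin{proof}
Put $\lambda=(1-\mu)/\mu$. Then $H_\mu(p,r)=\mu\E_r[\lambda/(\lambda+w)]$. Take the expectation under $r$ of the identity
\[ \log w=\int_0^\infty\Big(\frac1{\lambda+1}-\frac1{\lambda+w}\Big)d\lambda. \]
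We may exchange the integrals, because the integrand has a fixed sign for each $w$ and $\E_r[1/w]\le1$. Changing variables from $\lambda$ to $\mu$ shows that $D(r\|p)$ equals \eqref{eq:Deff}. Additivity now follows from Theorem~\ref{thm:law}.

Next take $\lambda=e^{kd}$, and let $\eta_k=\E_{r^{\otimes k}}[\lambda/(\lambda+\prod_jw_j)]$. By the law of large numbers, $\eta_k\to1$ if $d>D(r\|p)$, and $\eta_k\to0$ if $d<D(r\|p)$. In the first case, the lower bound in \eqref{eq:limit} gives $\lambda\beta_k(\tau)+\tau\ge\eta_k$. Thus $\beta_k(\tau)\ge(1-\tau-o(1))e^{-kd}$. In the second case, $2\eta_k<\tau$ for large $k$. The upper bound in \eqref{eq:limit} then gives polynomial-size tests with
\[ \lambda\tr(P_n^{\otimes k}T)+\tr(R_n^{\otimes k}(I-T))<\tau, \]
so $\beta_k(\tau)\le e^{-kd}$. This proves the first limit.

By \eqref{eq:limit}, $\err(k,\mu)$ is within a factor of two of the Bayes error for $(p^{\otimes k},r^{\otimes k})$. The second limit therefore follows from Chernoff's theorem \cite{Chernoff}.
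\end{proof}

\subsection{Privacy Amplification}

The same quantity governs how much secret key can be extracted. Let $\X$ be a fixed finite alphabet. Let $R_n=\sum_{x\in\X}\ket x\bra x\otimes\rho_{n,x}$ describe a secret $x$ together with an adversary's quantum side information. Put
\[
\rho_n=\sum_x\rho_{n,x},\qquad P_n=\frac I{|\X|}\otimes\rho_n,\qquad\kappa=\log|\X|-\Deff(R\|P).
\]
To extract at rate $t>0$, we apply a public random function $f:\X^k\to[M]$ to $k$ independent secrets, where $M=\lceil e^{kt}\rceil$ and the law of $f$ does not depend on $n$. An adversary holding $f$ and all the side information tries to distinguish $f(x)$ from a uniform element of $[M]$. Let $\mathrm{adv}_k$ be the supremum over $c$ of the limit in $n$ of the best advantage at size $n^c$.

\begin{corollary}\label{cor:pa}
If $t<\kappa$, then pairwise independent hashing has $\mathrm{adv}_k\to0$. If $t>\kappa$, then $\mathrm{adv}_k\to1$ for every choice of the laws of $f$.
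\end{corollary}

The proof is in Appendix~\ref{sec:proofs}. Against unbounded adversaries, the threshold is the conditional von Neumann entropy \cite{DW,RK}.

\section{Other Related Work}\label{sec:related}

Multi-calibration was introduced by H\'ebert-Johnson, Kim, Reingold and Rothblum \cite{HKRR}. The partitions of \cite{GRSW} were applied to KL divergence estimation in \cite{GNRSW}. Casacuberta, Dwork and Vadhan \cite{CDV} developed the consequences of multi-calibration in complexity theory, strengthening the regularity lemma of \cite{TTV}. Our use of the minimax theorem follows that tradition.

For classical distributions, worst-case bounds on distinguishing products appear in \cite{HR,Geier}. Characterizations for each individual pair were obtained in \cite{MPV} and developed further in \cite{DT,SZ}. These are the closest predecessors of Theorem~\ref{thm:main}. They do not lose a factor of two, but they do not cover quantum states. For quantum states, Bostanci, Qian, Spooner and Yuen \cite{BQSY} proved parallel repetition and XOR lemmas, which bound the success probability on many instances in terms of that on one.

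The unrestricted quantum Stein lemma is due to \cite{HP,ON}, and the quantum Chernoff bound to \cite{NS,ACM}. Meyer et al.\ \cite{MRRLJE} relate their computational Stein exponent to a regularized measured relative entropy. Y\'ang\"uez, Hahn and Kochanowski \cite{YHK} give an upper bound of this kind.

Several of our tools have earlier sources. Defining divergences by diagonalizing two positive forms is the calculus of Pusz and Woronowicz \cite{PW}. When $Y$ is unrestricted, Equation~\eqref{eq:Deff} is a form of Kosaki's variational formula \cite{Kosaki}. In the classical case, minimizing \eqref{eq:L} is least-squares estimation of a relative density ratio \cite{YSKHS}. The quantity $H_\mu$ and the constant two come from the unrestricted theorem of Cheng and Liu \cite{CL}. Taking Schur complements of a positive block tridiagonal matrix, as in Lemma~\ref{lem:round}, goes back to Ando's work on the numerical radius \cite{Ando}.

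\begin{thebibliography}{MRR+25}

\bibitem[ACM+07]{ACM} K.~Audenaert, J.~Calsamiglia, R.~Mu\~noz-Tapia, E.~Bagan, Ll.~Masanes, A.~Ac\'in and F.~Verstraete. Discriminating states: the quantum Chernoff bound. \emph{Phys. Rev. Lett.}, 2007.

\bibitem[And73]{Ando} T.~Ando. Structure of operators with numerical radius one. \emph{Acta Sci. Math. (Szeged)}, 1973.

\bibitem[BFT17]{BFT} M.~Berta, O.~Fawzi and M.~Tomamichel. On variational expressions for quantum relative entropies. \emph{Lett. Math. Phys.}, 2017.

\bibitem[BQSY24]{BQSY} J.~Bostanci, L.~Qian, N.~Spooner and H.~Yuen. An efficient quantum parallel repetition theorem and applications. In \emph{STOC}, 2024.

\bibitem[CCL+17]{CCLVW} Y.-H.~Chen, K.-M.~Chung, C.-Y.~Lai, S.~Vadhan and X.~Wu. Computational notions of quantum min-entropy. arXiv:1704.07309, 2017.

\bibitem[CDV24]{CDV} S.~Casacuberta, C.~Dwork and S.~Vadhan. Complexity-theoretic implications of multicalibration. In \emph{STOC}, 2024.

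\bibitem[Che52]{Chernoff} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.}, 1952.

\bibitem[CL26]{CL} H.-C.~Cheng and P.-C.~Liu. Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics. arXiv:2606.06246, 2026.

\bibitem[CW12]{CW} A.~Childs and N.~Wiebe. Hamiltonian simulation using linear combinations of unitary operations. \emph{Quantum Inf. Comput.}, 2012.

\bibitem[DT25]{DT} C.~Dwork and P.~Tankala. Supersimulators. Preprint, 2025.

\bibitem[DW05]{DW} I.~Devetak and A.~Winter. Distillation of secret key and entanglement from quantum states. \emph{Proc. R. Soc. A}, 2005.

\bibitem[Gei22]{Geier} N.~Geier. A tight computational indistinguishability bound for product distributions. In \emph{TCC}, 2022.

\bibitem[GNR+22]{GNRSW} P.~Gopalan, N.~Narodytska, O.~Reingold, V.~Sharan and U.~Wieder. KL divergence estimation with multi-group attribution. arXiv:2202.13576, 2022.

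\bibitem[GRSW21]{GRSW} P.~Gopalan, O.~Reingold, V.~Sharan and U.~Wieder. Multicalibrated partitions for importance weights. arXiv:2103.05853, 2021.

\bibitem[GSLW19]{GSLW} A.~Gily\'en, Y.~Su, G.~H.~Low and N.~Wiebe. Quantum singular value transformation and beyond. In \emph{STOC}, 2019.

\bibitem[HKRR18]{HKRR} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold and G.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[HP91]{HP} F.~Hiai and D.~Petz. The proper formula for relative entropy and its asymptotics in quantum probability. \emph{Comm. Math. Phys.}, 1991.

\bibitem[HR08]{HR} S.~Halevi and T.~Rabin. Degradation and amplification of computational hardness. In \emph{TCC}, 2008.

\bibitem[Kos86]{Kosaki} H.~Kosaki. Relative entropy of states: a variational expression. \emph{J. Operator Theory}, 1986.

\bibitem[LMR14]{LMR} S.~Lloyd, M.~Mohseni and P.~Rebentrost. Quantum principal component analysis. \emph{Nature Physics}, 2014.

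\bibitem[MPV25]{MPV} C.~Marcussen, A.~Putterman and S.~Vadhan. Characterizing the distinguishability of product distributions through multicalibration. In \emph{CCC}, 2025.

\bibitem[MRR+25]{MRRLJE} J.~J.~Meyer, A.~Raza, J.~Rizzo, L.~Leone, S.~Jerbi and J.~Eisert. Computational relative entropy. arXiv:2509.20472, 2025.

\bibitem[NS09]{NS} M.~Nussbaum and A.~Szko{\l}a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Ann. Statist.}, 2009.

\bibitem[ON00]{ON} T.~Ogawa and H.~Nagaoka. Strong converse and Stein's lemma in quantum hypothesis testing. \emph{IEEE Trans. Inform. Theory}, 2000.

\bibitem[PW75]{PW} W.~Pusz and S.~L.~Woronowicz. Functional calculus for sesquilinear forms and the purification map. \emph{Rep. Math. Phys.}, 1975.

\bibitem[RK05]{RK} R.~Renner and R.~K\"onig. Universally composable privacy amplification against quantum adversaries. In \emph{TCC}, 2005.

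\bibitem[SZ26]{SZ} J.~Steinberger and Z.~Zhang. Products of distinguisher hulls. arXiv:2611.26169, 2026.

\bibitem[TTV09]{TTV} L.~Trevisan, M.~Tulsiani and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.

\bibitem[YHK25]{YHK} \'A.~Y\'ang\"uez, T.~A.~Hahn and J.~Kochanowski. Efficient quantum measurements: computational max- and measured R\'enyi divergences and applications. arXiv:2509.21308, 2025.

\bibitem[YSK+13]{YSKHS} M.~Yamada, T.~Suzuki, T.~Kanamori, H.~Hachiya and M.~Sugiyama. Relative density-ratio estimation for robust distribution comparison. \emph{Neural Computation}, 2013.

\end{thebibliography}

\appendix
\section{Additional Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cheap}]
(a) The classes $\mC_s$ are convex, are closed under phases and adjoints, and satisfy $\mC_s\mC_{s'}\subseteq\mC_{s+s'}$. This gives the first claim, once each input is approximated within $\eps/\poly(N)$. On a register of $O(\log N)$ qubits, $\ket i\bra j$ is an average of Pauli strings with phases, so it lies in $\mC_{O(\log N)}$. A block matrix is a sum of terms $\ket i\bra j\otimes A_{ij}$, so it is cheap if its blocks are. (We pad with identity blocks to make the number of rows a power of two.) Conversely, $A_{ij}$ is obtained from $A(\ket j\bra i\otimes I)$ by taking $\ket i$ as advice.

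For the other two items, we first show that if $A$ is cheap and Hermitian and $t$ is real, then
\begin{equation}\label{eq:exp}
e^{\ii tA}\text{ is within $\eps$ of }\mC_{s\cdot\poly(N(1+|t|)/\eps)}.
\end{equation}
Let $C=\bra\psi U\ket\psi$, where $U$ has $s'$ gates. Let $V$ be the controlled version of $U$, which has $O(s')$ gates, and let $X$ be the Pauli matrix on the control qubit. The circuit $Ve^{\ii\phi X}V^*$ with advice $\ket+\ket\psi$ yields the operator
\[ \cos\phi\,I+\ii\sin\phi\,(C+C^*)/2. \]
By convexity, $\cos\phi\,I+\ii\sin\phi\,C\in\mC_{O(s')}$ for every Hermitian $C\in\mC_{s'}$. This operator is within $O(\phi^2)$ of $e^{\ii\phi C}$.

Now approximate $A$ within $\eps/(2+2|t|)$ by $BC$, where $C\in\mC_{s'}$ and both $B$ and $s'/s$ are at most $\poly(N(1+|t|)/\eps)$. Taking the Hermitian part, we may assume that $C$ is Hermitian. Take $\phi=tB/\ell$ and multiply $\ell$ copies of the operator above. The product lies in $\mC_{O(\ell s')}$ and is within $\eps/2+O(t^2B^2/\ell)$ of $e^{\ii tA}$. A suitable $\ell$ proves \eqref{eq:exp}.

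(b) Extend $f$ by constants outside its interval, and use Fej\'er approximation on an interval of polynomial length that contains the spectrum. Then apply \eqref{eq:exp} to each term.

(c) For $|x|\le1$, the Fourier series of the triangle wave gives
\[
x=\sum_{j\ge0}\frac{8(-1)^j}{\pi^2(2j+1)^2}\sin\frac{(2j+1)\pi x}2.
\]
The absolute values of the coefficients sum to exactly one. For a cheap Hermitian contraction, truncate the series after $O(1/\eps)$ terms and apply \eqref{eq:exp}. The result lies in $\mC_{s\cdot\poly(N/\eps)}$, with no prefactor. For a general cheap contraction $A$, apply this to $\hat A=\ket0\bra1\otimes A+\ket1\bra0\otimes A^*$, and recover $A$ from $\hat A(X\otimes I)$ with advice $\ket0$. Finally, for a tensor product of $k$ cheap contractions, approximate each factor within $\eps/k$. The errors add, and so do the sizes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pa}]
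Write $D=\Deff(R\|P)$. Since $R_n\le|\X|P_n$, Theorem~\ref{thm:stein} gives $D\le\log|\X|$. Below, $k$ is fixed while $n$ grows, and we apply Lemma~\ref{lem:cheap} with $N=n$ and $s=n^c$. By item (c), every cheap operator between $0$ and $I$ is within $1/n$ of a polynomial-size test.

Suppose that $t<\kappa$. Let $T_{f,z}$ be the adversary's test on the side information, given the function $f$ and the candidate key $z$. For $x\in\X^k$ and uniform $z$, define
\[
\phi_x(f,z)=M\cdot\mathbf 1[f(x)=z]-1,\qquad A_x=\E_{f,z}\big[\phi_x(f,z)T_{f,z}\big],\qquad A=\sum_x\ket x\bra x\otimes A_x.
\]
Each $A_x$ is a difference of two operators between $0$ and $I$. So $A$ is a cheap Hermitian contraction, and the adversary's advantage is $|\tr(R_n^{\otimes k}A)|$. By pairwise independence, the functions $\phi_x$ are orthogonal, with squared norm $M-1$. Bessel's inequality, applied to $(f,z)\mapsto T_{f,z}v$ for each vector $v$, gives $\sum_xA_x^2\le MI$. Hence
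\[
\tr(P_n^{\otimes k}A^2)\le M/|\X|^k,\qquad\tr(R_n^{\otimes k}A^2)\ge\big(\tr(R_n^{\otimes k}A)\big)^2.
\]
If $\mathrm{adv}_k>\eta>0$ for infinitely many $k$, then $\beta_k(1-\eta^2/2)\le M/|\X|^k$ for those $k$. This contradicts Theorem~\ref{thm:stein}, because $\log|\X|-t>D$.

Now suppose that $t>\kappa$. Let $\gamma=(t-\kappa)/2$ and $\eta=e^{-k\gamma/2}$, and fix $\tau\in(0,1)$. For large $k$, Theorem~\ref{thm:stein} gives polynomial-size tests with
\[ \tr(R_n^{\otimes k}T)\ge1-\tau,\qquad \tr(P_n^{\otimes k}T)\le e^{-k(D-\gamma)}. \]
Let $T_x=\bra xT\ket x$ and $G_{f,z}=\sum_{x\in f^{-1}(z)}T_x$. The adversary uses the cheap operator $G_{f,z}(G_{f,z}+\eta I)^{-1}$.

This operator is at most $G_{f,z}/\eta$. So when $z$ is uniform, it accepts with probability at most
\[ \frac{|\X|^k\tr(P_n^{\otimes k}T)}{M\eta}\le\frac{e^{-k\gamma}}\eta=\eta. \]
When $z=f(x)$, we have $G_{f,z}\ge T_x$. The function $y\mapsto y/(y+\eta)$ is operator monotone, so
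\[ G_{f,z}(G_{f,z}+\eta I)^{-1}\ \ge\ T_x(T_x+\eta I)^{-1}\ \ge\ T_x/(1+\eta). \]
The true key is therefore accepted with probability at least $(1-\tau)/(1+\eta)$. Letting $k\to\infty$ and then $\tau\to0$ shows that $\mathrm{adv}_k\to1$.
\end{proof}

\end{document}
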